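# PLANAR NETWORK INTERDICTION WITH COMMODITIES IN FIXED PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—An enemy ships $k$ commodities through a capacitated network and benefits from them only in fixed proportions. An interdictor with a limited budget deletes arcs to minimize this benefit. For one commodity, planarity is known to make the problem solvable in pseudo-polynomial time. This paper asks what planarity is worth when there are several. The problem is shown to be strongly NP-complete, even with unit deletion costs, for three commodities in an undirected planar network and for two in a directed, source-sink planar network. Unless P = NP, neither number can be lowered. Nevertheless, for every fixed $k$, the undirected planar problem has a deterministic polynomial-time approximation scheme which never exceeds the budget. For $k\ge3$, the degree of the polynomial must depend on the accuracy unless FPT = W[1].

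**Keywords:** Network interdiction, multicommodity flow, planar network, NP-complete, approximation scheme

## 1. INTRODUCTION

A drug laboratory needs both coca leaves and chemicals, and a surplus of one does not make up for a shortage of the other. For this reason Wood [1, Section 5.6] extended his model of network interdiction to commodities which are useful only in given proportions. The resulting problem is the subject of this paper.

**PROBLEM 1.** Each arc $e$ of a network $G$ has a capacity $u_e$ and can be deleted using $r_e$ units of resource. For $i=1,\dots,k$, commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ and a proportion $b_i$. The enemy's benefit $v(G)$ is the largest $v$ such that $vb_i$ units of every commodity $i$ can be shipped simultaneously, with fractional flows allowed. Given a budget $R$, find an arc set $X$ with $r(X)\le R$ which minimizes $v(G-X)$. The data are positive integers, and the minimum is denoted $v^*$.

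With one commodity the problem is strongly NP-complete [1], and Chestnut and Zenklusen [2] relate its approximability to that of the densest subgraph problem. However, river and road networks are close to planar, and planar networks are much easier. An optimal attack on one commodity lies in a cut, and a minimal cut is a cycle of the planar dual. Wollmer [3] and Helmbold [4] exploited duality in *source-sink planar* networks, where the source and sink lie on the outer face. Phillips [5] gave a pseudo-polynomial algorithm and a fully polynomial approximation scheme for undirected planar networks. Zenklusen [6] extended the algorithm to directed networks and to node deletions.

These methods depend on the flow being determined by a cut. That remains true for two commodities in an undirected network [7], but it fails for three. Attacking the commodities one at a time guarantees only a factor of $k$. Wood gave a mixed integer program for Problem 1, and Lim and Smith [8] gave exact and heuristic methods for a multicommodity model with a profit objective. Neither approach has a polynomial guarantee. Pan and Schild [9] proved that shortest path and matching interdiction are hard in planar networks. We know of no earlier study of the complexity of Problem 1 in planar networks with several commodities.

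We prove two main results.

- The problem is strongly NP-complete for three commodities in an undirected planar network. It is also strongly NP-complete in a directed, source-sink planar network where one commodity goes from $s$ to $t$ and another comes back (Theorem 1).
- In undirected planar networks with any fixed number of commodities, an attack which is within the budget and within a factor $1+\varepsilon$ of optimal can be found in polynomial time for each fixed $\varepsilon>0$ (Theorem 2).

After fixing notation we prove the hardness results. We then show that an undirected planar flow problem has a nearly optimal dual solution with a simple shape, and we turn this fact into an algorithm. We close with some open questions.

## 2. DEFINITIONS AND NOTATION

A network $G=(N,A)$ may have directed arcs, undirected arcs or both, and parallel arcs are allowed. The capacity of an undirected arc is shared by both directions. We write $u(F)=\sum_{e\in F}u_e$ and $u\cdot\ell=\sum_eu_e\ell_e$. Deleting an arc is equivalent to giving it capacity zero.

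A *dual solution* consists of lengths $\ell_e\ge0$ and potentials $\pi_1,\dots,\pi_k$ on $N$ such that $\pi_i(y)-\pi_i(x)\le\ell_e$ whenever $e$ can be traversed from $x$ to $y$. Put $B(\pi)=\sum_ib_i(\pi_i(t_i)-\pi_i(s_i))$. If $B(\pi)>0$, the *ratio* of the solution is $u\cdot\ell/B(\pi)$. By linear programming duality,

$$v(G)=\text{the minimum ratio of a dual solution}.\tag{1}$$

Let $G$ be connected and undirected, and let $d_\ell$ denote shortest path distance. The best potentials for $\ell$ are $\pi_i=d_\ell(s_i,\cdot)$, so we may speak of the ratio of $\ell$. The *regions* of $\ell$ are the components of the graph formed by $N$ and the arcs of length zero.

A *bond* is a minimal nonempty cut. For a connected plane graph $G$, the planar dual $G^*$ has the faces of $G$ as nodes, and we identify its arcs with those of $G$. The bonds of either graph are the cycles of the other. The *cycle rank* of a graph is its number of arcs, minus its number of nodes, plus its number of components. By Euler's formula,

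$$\text{number of regions of }\ell=1+\text{cycle rank in }G^*\text{ of }\{e:\ell_e>0\}.\tag{2}$$

An *approximation scheme* takes $\varepsilon>0$ and returns $X$ with $r(X)\le R$ and $v(G-X)\le(1+\varepsilon)v^*$. It is *fully polynomial* if its running time is polynomial in $1/\varepsilon$ and the binary input size $|I|$.

## 3. COMPLEXITY

We will transform the second of the following problems into the first.

**PROBLEM 1 (decision).** Given: An instance of Problem 1 and a number $U$. Question: Is $v^*\le U$?

**CLIQUE.** Given: A graph $H$ on vertices $1,\dots,h$ and an integer $K$. Question: Does $H$ have $K$ pairwise adjacent vertices?

CLIQUE is NP-complete, and it is W[1]-hard with parameter $K$ [10]. We assume that $2\le K\le h$ and that $H$ has an edge.

Marx [11] encoded such problems as the task of separating about $K^2$ terminals arranged in a grid. We have at most six terminals. The new ingredient is therefore a planar *skeleton* in which two or three commodities force the interdictor to separate the corners of every cell of a large grid. Krauthgamer and Mosenzon [12] similarly use some commodities to saturate arcs and confine the others, in networks not required to be planar.

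### 3.1. Two Skeletons

Let $a=K+1$ and $m=2a+1$. Begin with the undirected grid on the nodes $(x,y)$, $0\le x\le a$, $0\le y\le a+1$. Its unit squares are *cells*. Each commodity is assigned a set of *designated steps*, where a step is an arc together with a direction. These steps serve only to define capacities and do not restrict the enemy.

On the grid, all steps right or up are designated for commodity 1, and for commodity 3 when it is present. All steps left or up are designated for commodity 2, which goes from $(a,0)$ to $(0,a+1)$.

*Skeleton D.* Commodity 1 goes from $(0,0)$ to $(a,a+1)$, and there is no commodity 3. In each cell of the bottom row or the leftmost column, add a directed arc from the upper left corner to the lower right corner. These arcs are *struts*, and they are designated for commodity 1.

*Skeleton U.* Let $p_0,\dots,p_m$ be the grid path from $(0,0)$ to $(a,a+1)$ along the bottom and right sides. Let $q_0,\dots,q_m$ be the path along the left and top sides. Add an undirected path $o_0,\dots,o_m$, and join each $o_j$ to $p_j$ and to $q_j$ by undirected *spokes*. Drawing the grid in one hemisphere and the new arcs in the other shows that this network is planar. The remaining designated steps are as follows.

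- Commodity 1 goes from $(0,0)$ to $o_m$. Steps forward along the new path and steps along spokes toward it are designated.
- Commodity 3 goes from $o_0$ to $(a,a+1)$. Steps forward along the new path and steps along spokes away from it are designated.
- For commodity 2, the steps $p_a\to o_a$ and $o_a\to q_a$ are designated.

In both skeletons, every designated step of commodity $i$ lies on a walk from $s_i$ to $t_i$ made of steps designated for $i$. Choose one such *route* for each commodity and each of its designated steps. Let $b_i=O(K^2)$ be the number of routes of commodity $i$. Let $u_e$ be the number of times the routes traverse $e$, plus one if $e$ is a strut.

**LEMMA 1.** *Each skeleton has a dual solution of ratio 1. There is an absolute constant $c_0\in(0,1]$ such that adding an undirected arc of capacity 1 between any two corners of a cell makes the benefit at least $1+g$, where $g=c_0K^{-5}$.*

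**PROOF.** For any dual solution put $\sigma=u\cdot\ell-B(\pi)$. Summing potential differences along the routes gives

$$\sigma=\sum_i\ \sum_{\text{steps }e\text{ of routes of }i}(\ell_e-\Delta\pi_i)+\sum_{e\text{ a strut or the added arc}}\ell_e,\tag{3}$$

where $\Delta\pi_i$ is the increase of $\pi_i$ along the step. Every term is nonnegative.

For the first assertion, give grid arcs length 1, and put $\pi_1=\pi_3=x+y$ and $\pi_2=y-x$ on the grid. In Skeleton D give the struts length 0. Along a strut, $\pi_1$ is constant and $\pi_2$ decreases. In Skeleton U give the arcs of the new path length 1 and the spokes length $a$, and put

$$\pi_1(o_j)=j+a,\qquad \pi_3(o_j)=j-a,\qquad \pi_2(o_j)=\tfrac12\big(\pi_2(p_j)+\pi_2(q_j)\big).$$

This is feasible because $0\le\pi_2(q_j)-\pi_2(p_j)\le2a$, and the upper bound is attained at $j=a$. In both skeletons every term of (3) vanishes, so the ratio is 1.

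Now add the arc and take any dual solution with $B(\pi)>0$. By (3), the struts and the added arc have length at most $\sigma$, and

$$\ell_e-\sigma\le\Delta\pi_i\le\ell_e\quad\text{on every designated step of commodity }i.\tag{4}$$

The ratio is $1+\sigma/B(\pi)$, so it suffices to prove that $B(\pi)=O(K^5\sigma)$.

Let the bottom, top, left and right sides of a cell have lengths $\ell_B,\ell_T,\ell_L,\ell_R$. Applying (4) to commodities 1 and 2 gives

$$|\ell_B+\ell_R-\ell_L-\ell_T|\le2\sigma,\qquad|\ell_B+\ell_L-\ell_R-\ell_T|\le2\sigma.$$

Hence opposite sides differ by at most $2\sigma$. Write $\approx$ for equality up to $O(K\sigma)$. Let $\xi_1,\dots,\xi_a$ be the lengths along the bottom of the grid, and $\eta_1,\dots,\eta_{a+1}$ those along its left side. Then each horizontal arc in column $x$ has length $\approx\xi_x$, and each vertical arc in row $y$ has length $\approx\eta_y$.

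In Skeleton D, $\pi_1$ changes by at most $\sigma$ along a strut. Thus $\xi_x\approx\eta_y$ whenever $x=1$ or $y=1$.

In Skeleton U, $\pi_1-\pi_3$ changes by at most $\sigma$ along any grid arc or arc of the new path. Along a spoke $e$, toward the path, it increases by $2\ell_e$ up to an error of $2\sigma$. Hence all spokes have the same length up to $O(K\sigma)$, and so $\pi_1(p_j)\approx\pi_1(q_j)$ for all $j$. Taking differences in $j$ gives, term by term,

$$(\xi_1,\dots,\xi_a,\eta_1,\dots,\eta_{a+1})\approx(\eta_1,\dots,\eta_{a+1},\xi_1,\dots,\xi_a).$$

In particular, $\eta_x\approx\xi_x\approx\eta_{x+1}$ for $1\le x\le a$.

In both skeletons, therefore, any two grid arcs differ in length by $O(K^2\sigma)$. Each potential differs by at most $\sigma$ between the ends of the added arc. These ends are joined by at most two grid steps designated for a single commodity, so some grid arc has length at most $3\sigma$. Consequently all grid arcs have length $O(K^2\sigma)$, and each potential varies by $O(K^3\sigma)$ over the grid.

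In Skeleton U, the two spokes at $o_a$ have total length at most $\pi_2(q_a)-\pi_2(p_a)+2\sigma$. Hence all spokes have length $O(K^3\sigma)$. In either skeleton $\pi_i(t_i)-\pi_i(s_i)=O(K^3\sigma)$ for each $i$, and $B(\pi)=O(K^5\sigma)$ follows. ■

### 3.2. The Transformation

Consider an undirected graph drawn in a square, which meets the boundary in the four corners and in $h+1$ further nodes on each side. Number the side nodes from left to right or from top to bottom. A *corner cut* is an arc set whose deletion leaves the corners in four different components. It *represents* $(i,j)$ if it leaves exactly four components, splits the left and right sides after their $i$th nodes, and splits the top and bottom sides after their $j$th nodes. Here splitting a side means that each of its two parts lies in the component of the corner at that end.

**PROPOSITION 1** (Marx [11, Lemma 2]; see [13, Lemma 2.13] for this unweighted form). *Given a nonempty $S\subseteq\{1,\dots,h\}^2$, one can construct in time polynomial in $h$ a plane graph of this kind and an integer $\kappa(S)$ with the following properties. Every corner cut has at least $\kappa(S)$ arcs. Every corner cut with $\kappa(S)$ arcs represents a member of $S$. Every member of $S$ is represented by a corner cut with $\kappa(S)$ arcs.*

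We call this graph the *gadget* for $S$.

**THEOREM 1.** *Problem 1 (decision) is strongly NP-complete, even if all $r_e=1$, in each of the following cases:*

*(a) $G$ is undirected and planar, and $k=3$;*

*(b) $G$ is directed and planar, $k=2$, and the commodities go from $s$ to $t$ and from $t$ to $s$, where $s$ and $t$ lie on the outer face.*

**PROOF.** Membership in NP follows from linear programming. Use Skeleton U for (a) and Skeleton D for (b). Choose a $K\times K$ block of cells avoiding the bottom row and leftmost column. To the cell in row $\alpha$ and column $\beta$ of this block assign the set

$$S_{\alpha\beta}=\{(i,i):1\le i\le h\}\ \text{ if }\alpha=\beta,\qquad S_{\alpha\beta}=\{(i,j):ij\text{ is an edge of }H\}\ \text{ otherwise}.$$

Call a choice of one pair from each set *consistent* if first entries agree along rows and second entries agree along columns. Such a choice exists exactly when $H$ has a $K$-clique.

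Subdivide each side of these cells by $h+1$ nodes, each piece keeping the capacity of the side. Paste into each cell the gadget for its set, giving gadget arcs capacity 1. Put $R=\sum\kappa(S_{\alpha\beta})$. Suppose for the moment that only gadget arcs can be deleted.

Given a consistent choice, delete corner cuts which represent it, using $R$ arcs in all. Take the dual solution of ratio 1 from Lemma 1, and give each gadget node the potentials of the corner in its component. Consistency makes this well defined on shared sides. Put the whole length of a subdivided side on the piece where it is split. Give the other pieces and the surviving gadget arcs length zero. The ratio is still 1, so $v^*\le1$.

Conversely, delete at most $R$ gadget arcs, and suppose that no path of surviving gadget arcs joins two corners of a cell. Then each gadget has lost a corner cut. By the choice of $R$, each such cut has exactly $\kappa(S_{\alpha\beta})$ arcs and represents a pair. Adjacent gadgets split their common side at the same place, since otherwise a node of that side would be connected to both its ends. The pairs are therefore consistent. Thus, if $H$ has no $K$-clique, a surviving path joins two corners of some cell. It can serve as the added arc of Lemma 1, so the benefit is at least $1+g$.

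For (b), replace each undirected arc $e=xy$ by two new nodes $e',e''$ and the directed arcs $(x,e')$, $(y,e')$, $(e',e'')$, $(e'',x)$, $(e'',y)$, all of capacity $u_e$. This standard replacement preserves planarity and benefit. Deleting $(e',e'')$ has the effect of deleting $e$, and deleting any of the other four arcs has no greater effect. If $e$ is a gadget arc, we regard all five as gadget arcs.

Next place a node $s$ to the left of the grid and a node $t$ to its right. Add $(s,s_1)$ and $(t_1,t)$ with capacity $2b_1$, and $(t,s_2)$ and $(t_2,s)$ with capacity $2b_2$. Both new nodes are on the outer face. A simple $s$-$t$ path is an old $s_1$-$t_1$ path with an arc added at each end, and likewise for commodity 2. So moving the terminals to $s$ and $t$ changes the benefit $v$ to $\min(v,2)$, which preserves the gap.

Finally, in both cases, allow every arc to be deleted. Let $J=\lceil4R/g\rceil$. Replace each nongadget arc by $J$ parallel copies, and multiply the gadget capacities and the $b_i$ by $J$. An attack removes at most a fraction $R/J$ of any bundle of copies. Hence

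$$v^*\le1\ \text{ if }H\text{ has a }K\text{-clique},\qquad v^*\ge(1-g/4)(1+g)\ge1+g/2\ \text{ otherwise}.\tag{5}$$

The size of the network and all its numbers are polynomial in $h$. ■

**COROLLARY 1.** *In each case of Theorem 1, there is no fully polynomial approximation scheme unless P = NP. There is no approximation scheme with running time $f(\varepsilon)|I|^{O(1)}$, for a computable $f$, unless FPT = W[1].*

**PROOF.** By (5), running a scheme with $\varepsilon=g/3=\Theta(K^{-5})$ decides CLIQUE. ■

The same conclusions hold for any larger fixed $k$, since after scaling a commodity can be divided into several with the same source and sink.

## 4. DUAL SOLUTIONS WITH FEW REGIONS

In this section $G$ is connected, undirected and plane, and capacities may be zero. We show that (1) has a nearly optimal solution whose number of regions depends only on $k$ and the accuracy. Only existence is needed, so the arguments need not be efficient.

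Related bounds are known when all terminals lie on one face [14], and in terms of the total demand when the data are integers [15]. Without planarity, no bound of the kind we need exists even for six terminals [16]. Our tool is the following form of the Okamura–Seymour theorem, which follows from the usual form by Farkas' lemma.

**PROPOSITION 2** ([17]; see [18, Chapter 74]). *Fix a face of a connected plane graph with lengths $\ell\ge0$. The bonds can be given nonnegative weights so that the bonds containing any arc $e$ weigh at most $\ell_e$ in total, and the bonds separating any two nodes $x,y$ of that face weigh exactly $d_\ell(x,y)$ in total.*

### 4.1. Rounding to Integer Lengths

Fix $w\ge2$ and $0<\delta\le1/3$, and put $\rho=3w/\delta^3$. Let $\ell$ be a length function, and let $W$ be a set of at most $w$ *terminals* at pairwise distance at most 1. A *rounding with error* $\lambda$ is an integer length function $\ell'$ such that

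$$u\cdot\ell'\le(1+3\delta)\rho\,u\cdot\ell,\qquad d_{\ell'}(x,y)\ge\rho\,(d_\ell(x,y)-\lambda)\quad\forall x,y\in W.$$

We first treat the case in which the terminals can cheaply be brought onto one face.

**LEMMA 2.** *Suppose that $u(F)\le(w/\delta)\,u\cdot\ell$, that $G-F$ is connected, and that one face of $G-F$ is incident with all terminals and all ends of arcs of $F$. Then there is a rounding with error $2\delta$.*

**PROOF.** Apply Proposition 2 to this face of $G-F$, obtaining weights $\mu_C$. Independently for each bond $C$, take a Poisson number of copies of $C$ with mean $\rho\mu_C$. For $e\notin F$, let $\ell'_e$ count the copies containing $e$.

List the nodes of the face in order of first appearance on its boundary walk. A bond is a dual cycle, so this walk crosses it twice or not at all. Hence the side of the bond which omits the first node meets the list in an interval.

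For listed nodes $x,y$, let $\mu(x,y)$ be the total weight of the bonds whose interval contains $x$ but not $y$. Let $\nu(x,y)$ be their total number of copies. Then $\mu(x,y)+\mu(y,x)\ge d_\ell(x,y)$. Define

$$Z_x=\max_y\big[(1-\delta)\rho\,\mu(x,y)-\nu(x,y)\big],$$

which is nonnegative because $y=x$ is allowed.

As $y$ moves away from $x$ in one direction along the list, the set of bonds being counted only grows. A Poisson variable $Y$ with mean $\tau$ satisfies $\mathbb E\,e^{-2\delta Y}=e^{-\tau(1-e^{-2\delta})}\le e^{-2\delta(1-\delta)\tau}$. Therefore

$$\exp\big(2\delta[(1-\delta)\rho\,\mu(x,y)-\nu(x,y)]\big)$$

is a nonnegative supermartingale starting at 1. The maximal inequality, applied in both directions, gives $\Pr(Z_x\ge z)\le2e^{-2\delta z}$. Thus $\mathbb E Z_x\le1/\delta$.

For $e=xy\in F$, put $\ell'_e=\lceil\rho\ell_e+Z_x+Z_y\rceil$. A path of $G-F$ between listed nodes $x,y$ has $\ell'$-length at least

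$$\nu(x,y)+\nu(y,x)\ge(1-\delta)\rho\,d_\ell(x,y)-Z_x-Z_y.$$

A path of $G$ between terminals consists of such paths and arcs of $F$, and the arcs of $F$ repay all the intermediate terms $Z$. Hence, for terminals $x\neq y$,

$$d_{\ell'}(x,y)\ge(1-\delta)\rho\,d_\ell(x,y)-Z_x-Z_y.\tag{6}$$

Also, $\mathbb E(u\cdot\ell')\le\rho\,u\cdot\ell+(3/\delta)u(F)\le(1+\delta)\rho\,u\cdot\ell$. By Markov's inequality, the required bound on $u\cdot\ell'$ fails with probability at most $(1+\delta)/(1+3\delta)\le1-\delta$. Likewise, $\sum_{x\in W}Z_x>\delta\rho$ has probability at most $w/(\delta^2\rho)=\delta/3$. Some outcome avoids both events, and by (6) it has error $2\delta$. ■

The obstacle to finding such a set $F$ is a *short* cycle, meaning a cycle of $G$ with length at most $\delta$.

**LEMMA 3.** *Let $\Phi$ and $\Psi$ be nonempty sets of faces, each connected in $G^*$. Either a path of $G^*$ from $\Phi$ to $\Psi$ has total capacity at most $u\cdot\ell/\delta$, or a short cycle has $\Phi$ on one side and $\Psi$ on the other.*

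**PROOF.** Measure distance in $G^*$ by capacity, and suppose that the distance $P$ from $\Phi$ to $\Psi$ exceeds $u\cdot\ell/\delta$. For $\theta\in(0,P)$, consider the dual cut around the faces within distance $\theta$ of $\Phi$. An arc $e$ belongs to it for a set of $\theta$ of measure at most $u_e$. So one of these cuts has length at most $u\cdot\ell/P<\delta$. Since $\Phi$ and $\Psi$ are connected, this cut contains a bond of $G^*$ separating them. That bond is a cycle of $G$. ■

**LEMMA 4.** *There is always a rounding with error $2w^3\delta$.*

**PROOF.** We prove by induction on $j=|W|$ that error $E_j\delta$ is attainable, where $E_j=(w+3)(j-1)^2\le2w^3$. For $j=1$, take $\ell'=0$. For $W=\{x,y\}$, put length $\lfloor\rho\,d_\ell(x,y)\rfloor$ on a minimum capacity $x$-$y$ cut and zero elsewhere. By the max-flow min-cut theorem, $u\cdot\ell'\le\rho\,u\cdot\ell$, and the error is at most $1/\rho\le\delta$.

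Let $j\ge3$. To *split* along a short cycle, contract it to a node $z$ and discard loops. The two sides become connected plane graphs sharing only $z$, which we make a terminal of both. Contraction increases no distance and decreases each by at most $\delta$. Every cycle we split along will contain a terminal or separate two terminals, so the terminals of each part remain within distance 1.

Roundings of the two parts can be combined by giving contracted and discarded arcs length zero. Since $z$ is a cut node, the combined error is at most $\delta$ plus the two errors. The bound on $u\cdot\ell'$ is preserved because the parts share no arcs.

Say that a cycle *isolates* a terminal if that terminal is strictly on one side and all the others are strictly on the other. Treat each terminal $x$ once, in turn. If a short cycle isolates $x$, choose one whose side containing $x$ is maximal, and split along it. Round the part with terminals $x,z$ with error $\delta$, and continue with the other part, where $z$ replaces $x$.

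The graph which remains, the *core*, has $j$ terminals, and no short cycle isolates any of them. Indeed, such a cycle would avoid every contracted node. It would thus have been available when its terminal was treated, contradicting the choice made then. A path between two original terminals uses at most two of the parts split off. So a rounding of the core yields a rounding of $G$ with additional error at most $(w+2)\delta$.

*Case 1: Some short cycle of the core has at most $j-2$ terminals strictly on each side.* Let these numbers be $\alpha$ and $\beta$. Split along the cycle and apply induction to the two parts, which have $\alpha+1$ and $\beta+1$ terminals. Since $\alpha^2+\beta^2\le(j-2)j=(j-1)^2-1$, the total error is at most

$$(w+3)(1+\alpha^2+\beta^2)\delta\le E_j\delta.$$

*Case 2: Every short cycle of the core has at least $j-1$ terminals strictly on one side.* No terminal is strictly on the other side of such a cycle, for it would be isolated. Let the terminals be $x_1,\dots,x_j$. The faces incident with a given node are connected in the dual. Apply Lemma 3, in the core, to the faces at $x_1$ and the faces at $x_2$. No short cycle separates them, so we obtain a dual path $P_2$.

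For $i\ge3$, apply Lemma 3 to the faces of $P_2$ and the faces at $x_i$. A separating short cycle would have a side which strictly contains $x_i$ but neither $x_1$ nor $x_2$. This is impossible, so we obtain a dual path $P_i$.

Let $F$ be the arc set of a spanning tree of $P_2\cup\dots\cup P_j$. Deleting $F$ leaves the core connected and merges the faces of these paths into one. Lemma 2 applies, and the total error is at most $(w+4)\delta\le E_j\delta$. ■

### 4.2. Counting Regions

**LEMMA 5.** *Let $W$ be a set of between 2 and $w$ terminals. Suppose that an integer length function $\ell$ satisfies given integer lower bounds, none exceeding $L\ge1$, on distances between terminals. Then some length function $\ell'$ with $O((wL)^4)$ regions satisfies the same bounds and has $u\cdot\ell'\le u\cdot\ell$.*

**PROOF.** Decrease $\ell$ until it is minimal among integer length functions satisfying the bounds. Each arc of positive length then lies on a path of length at most $L$ between terminals. Every node is at distance zero from a terminal or from an end of such an arc. It follows that, for every arc, some terminal is within $L$ of both ends.

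Following a path arc by arc, we see that any two terminals are linked by a sequence of terminals with successive distances at most $2L$. Hence $W$ lies in a tree $T$ of length at most $2wL$.

Cut the plane open along $T$. This gives a plane graph $G_T$ with one new face, bounded by a cycle $\Gamma$ which has two copies of each arc of $T$. By integrality, at most $4wL$ arcs of $\Gamma$ have positive length. Apply Proposition 2 to the new face, and keep only the bonds which have positive weight and meet $\Gamma$. Each consists of two arcs of $\Gamma$ of positive length and a dual path joining them through the old faces.

Replace each of these dual paths by one of minimum capacity which has the same ends and uses only old faces. Break ties by a fixed positive perturbation which makes shortest paths unique. Each new bond separates the same nodes of $\Gamma$ as the old one. Put $\ell'=\ell$ on $T$, and for $e\notin T$ let $\ell'_e$ be the total weight of the new bonds containing $e$.

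Then $u\cdot\ell'\le u\cdot\ell$, and the new bonds show that no distance in $G_T$ between nodes of $\Gamma$ has decreased. Any path of $G$ between terminals breaks, at its nodes in $T$, into paths of $G_T$ between nodes of $\Gamma$. So no distance between terminals has decreased.

There are $O((wL)^2)$ distinct new dual paths. By uniqueness, any two are disjoint or meet in a single subpath. Adding one of them to a union of $i$ others therefore raises the cycle rank by at most $i$. The positive arcs of $T$ add at most $2wL$ more, and (2) completes the proof. ■

It remains to deal with commodities whose distances have very different magnitudes.

**LEMMA 6.** *For $k$ commodities and $0<\varepsilon\le1/2$, there is a length function with $(k/\varepsilon)^{O(k)}$ regions and ratio at most $(1+\varepsilon)v(G)$.*

**PROOF.** Put $\zeta=\varepsilon/10$ and $\gamma=\zeta/(2k)$. Let $\ell$ attain (1), and put $D_i=d_\ell(s_i,t_i)$. Sort the positive $D_i$ in decreasing order, and start a new group whenever a value is less than $\gamma$ times its predecessor. Let $\Lambda_j$ be the largest value in group $j$.

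Regard arcs as segments with lengths $\ell_e$. Let $\Omega_j$ be the union of the closed balls of radius $\Lambda_j$ around the $k$ sources, and let $\Omega_{j+1}$ be empty if $j$ is the last group. Define $\ell^j_e$ as the length of the part of $e$ in $\Omega_j\setminus\Omega_{j+1}$. Then $\sum_j\ell^j\le\ell$, so some group $j$, with commodity set $Y$, satisfies

$$u\cdot\ell^j\le v(G)\sum_{i\in Y}b_iD_i.\tag{7}$$

Let $i\in Y$. Along any $s_i$-$t_i$ path, the 1-Lipschitz function $d_\ell(s_i,\cdot)$ takes every value in $[0,D_i]$, and it does so inside $\Omega_j$. Its values on $\Omega_{j+1}$ form a set of measure at most $2k\gamma D_i$. Hence $d_{\ell^j}(s_i,t_i)\ge(1-\zeta)D_i$.

Under $\ell^j$, any two nodes are within $2k\Lambda_j$ of each other. Indeed, only travel in $\Omega_j$ counts, and the part of a path between its first and last visits to a ball can be rerouted through the center. Scale so that $2k\Lambda_j=1$. Then $\gamma^k\le D_i\le1$ for $i\in Y$.

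Apply Lemma 4 to $\ell^j$, with the sources and sinks as terminals, $w=2k$ and $\delta=\zeta\gamma^k/(2w^3)$. The rounding gives each $i\in Y$ distance at least $\lceil\rho(1-2\zeta)D_i\rceil$. Now apply Lemma 5 to these bounds with $L=\lceil\rho\rceil$. The result has $O((w\rho)^4)=(k/\varepsilon)^{O(k)}$ regions. By (7), its ratio is at most

$$\frac{1+3\delta}{1-2\zeta}\,v(G)\le(1+\varepsilon)v(G).\qquad■$$

## 5. AN APPROXIMATION SCHEME

A dual solution with few regions is supported on a few paths of $G^*$. We will replace these paths independently by paths from a precomputed list. Such replacement is familiar from planar multicut algorithms [19], and the list is built by dynamic programming in the manner of [5,6].

We may assume that $G$ is connected. Otherwise either $v^*=0$, or the benefit is the minimum of the benefits of the components containing commodities, and it suffices to attack one component.

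**LEMMA 7.** *Let $G$ be connected, undirected and planar, and let $X^*$ be an optimal attack. Suppose that, when the capacities on $X^*$ are set to zero, some length function has at most $M$ regions and ratio at most $\alpha v^*$. Then, given $M$ and $0<\varepsilon\le1$, one can find $X$ with $r(X)\le R$ and $v(G-X)\le(1+\varepsilon)^2\alpha v^*$ in time $(|I|/\varepsilon)^{O(kM)}$.*

**PROOF.** Let $n=|A|$. Orient the arcs arbitrarily and orient their duals correspondingly. A walk $Q$ in $G^*$ has a signed incidence vector $\chi^Q\in\mathbb Z^A$. Fix an $s_i$-$t_i$ path in $G$ with signed incidence vector $p^i$. The *signature* of $Q$ consists of its first face, its last face and the $k$ crossing numbers $\chi^Q\cdot p^i$. Walks of at most $n$ steps have $(n+1)^{O(k)}$ signatures.

A *marked walk* is a walk of at most $n$ steps, some of which are marked. Its *cost* is the total capacity of its unmarked steps. Its *expenditure* is the total resource of its marked steps. Both are counted with multiplicity.

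Let $\theta$ range over zero and the powers $1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first that is at least $u(A)$. For $\theta>0$, round capacities down to multiples of $\varepsilon\theta/n$. For each signature, find a marked walk of least expenditure among those with rounded cost at most $\theta$, if there is one. This is a dynamic program whose state is the number of steps, the signature so far and the rounded cost so far. For $\theta=0$, do the same with every step marked. Each walk found has true cost at most $(1+\varepsilon)\theta$. Put all these walks in a list.

For every collection of at most $3M$ listed walks, let $X$ be the set of arcs marked in any of them. If $r(X)\le R$, compute $v(G-X)$ by linear programming. Return the best such $X$. The running time is as stated.

To analyze the algorithm, take the length function $\ell$ of the hypothesis, and put $\pi_i=d_\ell(s_i,\cdot)$. Let $\Delta\pi(e)\in\mathbb R^k$ be the vector of potential differences across $e$, so that $\|\Delta\pi(e)\|_\infty\le\ell_e$. Potential differences in $G$ are exactly the circulations in $G^*$. Thus the support of $\Delta\pi$ in $G^*$ has no node of degree one, and by (2) its cycle rank is less than $M$.

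Suppressing nodes of degree two decomposes this support into at most $3M$ arc-disjoint paths and cycles $Q_j$. By conservation, the circulation is a constant vector $\omega_j$ along $Q_j$. Mark the arcs of $X^*$ on these walks. Then

$$\Delta\pi=\sum_j\omega_j\chi^{Q_j},\qquad\sum_j\|\omega_j\|_\infty\,\mathrm{cost}(Q_j)\le\alpha v^*B(\pi),$$

and the total expenditure is at most $R$.

For each $j$, take the least threshold $\theta\ge\mathrm{cost}(Q_j)$. For this threshold the list contains a walk $Q'_j$ with the same signature as $Q_j$ and no greater expenditure. Since costs are integers, its cost is at most $(1+\varepsilon)^2\mathrm{cost}(Q_j)$. The algorithm examines the set $X$ of arcs marked in the $Q'_j$, and $r(X)\le R$.

The ends of the walks are unchanged, so $\sum_j\omega_j\chi^{Q'_j}$ is again a circulation. It therefore equals $\Delta\pi'$ for some potentials $\pi'$. The crossing numbers are unchanged, so $B(\pi')=B(\pi)$. Finally,

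$$\sum_{e\notin X}u_e\|\Delta\pi'(e)\|_\infty\le\sum_j\|\omega_j\|_\infty\,\mathrm{cost}(Q'_j)\le(1+\varepsilon)^2\alpha v^*B(\pi').$$

The lengths $\|\Delta\pi'(e)\|_\infty$ and the potentials $\pi'$ form a dual solution for $G-X$, and (1) gives the result. ■

**THEOREM 2.** *For undirected planar networks with $k$ commodities and $0<\varepsilon\le1/2$, a deterministic algorithm finds $X$ with $r(X)\le R$ and $v(G-X)\le(1+\varepsilon)v^*$ in time $|I|^{(k/\varepsilon)^{O(k)}}$. Capacities, proportions and resources may all be given in binary.*

**PROOF.** Set the capacities of an optimal attack to zero, and apply Lemma 6 with accuracy $\varepsilon/7$. This verifies the hypothesis of Lemma 7 with $M=(k/\varepsilon)^{O(k)}$ and $\alpha=1+\varepsilon/7$. Run the algorithm of Lemma 7 with accuracy $\varepsilon/7$, and note that $(1+\varepsilon/7)^3\le1+\varepsilon$. ■

When cuts determine the benefit, the same algorithm reduces to a modest extension of [5,6]. We record this because it shows that Theorem 1(a) cannot be improved to two commodities unless P = NP. The corresponding fact for Theorem 1(b) is the directed single-commodity algorithm of [6].

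**COROLLARY 2.** *For undirected planar networks with $k\le2$, Problem 1 has a fully polynomial approximation scheme and an exact pseudo-polynomial algorithm.*

**PROOF.** By Hu's theorem [7], the benefit is the minimum, over cuts, of the capacity divided by the sum of the $b_i$ separated. A cut is a disjoint union of bonds, and any pair it separates is separated by one of them. Hence a bond attains the minimum, and Lemma 7 applies with $M=2$ and $\alpha=1$. Using every integer threshold from $0$ to $u(A)$, with no rounding, makes that algorithm exact. ■

## 6. CONCLUSIONS

Unless P = NP, planarity gives pseudo-polynomial algorithms for Problem 1 up to exactly two commodities in undirected networks and one in directed networks. Beyond these limits, a few commodities can force the interdictor to separate arbitrarily many nodes. In undirected planar networks with a fixed number of commodities, an attack built from a bounded number of dual walks still comes within any prescribed factor of the optimum. The resulting scheme is not practical, but Corollary 1 shows that its exponent must grow with the accuracy unless FPT = W[1].

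Two questions remain open. We do not know whether the directed planar problem has a polynomial-time approximation scheme, even for two commodities, since Section 4 depends on the arcs being undirected. We also do not know whether the exponent in Theorem 2 can be made polynomial in $k$.
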